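\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vt}{\mathbin{\overline{\otimes}}}

\begin{document}

\title{Separately quantum invariant matrices and the Jones index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite matrices of bounded self-adjoint random variables whose distribution is invariant under left and, separately, right multiplication by a free quantum group. For the free orthogonal group we classify these matrices when the state is tracial and the row and column tail algebras are classically independent. The answer is a free version of Aldous' theorem on rotatable arrays, in which the integer multiplicities are replaced by the Jones values $\{2\cos(\pi/n):n\geq3\}\cup[2,\infty)$. Without these two assumptions, we represent the invariant matrices as semicircular noise plus a quadratic term in operator-valued semicircular row and column variables. For the free permutation group, we show that the invariant matrices are exactly those obtained from a commuting square by two amalgamated free products.
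\end{abstract}

\maketitle

\section{Introduction}

An infinite matrix $(X_{ij})$ of real random variables is \textit{separately exchangeable} if its law does not change when finitely many rows, or finitely many columns, are permuted. It is \textit{separately rotatable} if the same holds for orthogonal transformations. By the theorem of Aldous \cite{ald} and Hoover \cite{hoo}, matrices of the first kind can be written as $f(\alpha,\xi_i,\eta_j,\lambda_{ij})$ with independent uniform arguments. The second class is much smaller. Confirming a conjecture of Dawid \cite{daw}, Aldous \cite{ald} proved that an ergodic separately rotatable matrix with finite variance has the law of
\begin{equation}\label{aldous}
X_{ij}=\alpha_0\zeta_{ij}+\sum_{k\geq1}\alpha_k\,\xi_{ki}\eta_{kj},\qquad \sum_k\alpha_k^2<\infty,
\end{equation}
where the $\zeta_{ij},\xi_{ki},\eta_{kj}$ are independent standard Gaussians. The parameters are a noise level and a set of singular values, each with an integer multiplicity. Kallenberg's book \cite{kal} develops this theory in detail.

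In free probability the corresponding symmetries are Wang's quantum groups $S_n^+$ and $O_n^+$ \cite{wang1,wang2}. Invariant sequences were characterized by K\"ostler and Speicher \cite{ks} and by Curran \cite{cur1,cur2}; see also \cite{bcs}. Curran and Speicher \cite{cs} then treated matrices invariant under conjugation, and showed that for $O^+$ these are the operator-valued uniformly $R$-cyclic ones. In their final paragraph they raise the question of separate invariance and set it aside. Their reason is that the matrix $(x_iy_j)$, built from two free sequences which are classically independent of each other, is separately $S^+$-invariant. So this symmetry allows freeness to be mixed with classical independence.

In this paper we show that the mixture is governed by subfactor theory. Our main result classifies the separately $O^+$-invariant matrices whose rows and columns are independent as in that example.

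Throughout, $X=(x_{ij})_{i,j\in\N}$ has self-adjoint entries which generate a W$^*$-probability space $(M,\varphi)$. No relation between $x_{ij}$ and $x_{ji}$ is assumed. The two \textit{tail algebras} of $X$ are
\[
\mc R=\bigcap_n W^*(x_{ij}:i>n,\ j\in\N),\qquad \mc C=\bigcap_n W^*(x_{ij}:i\in\N,\ j>n).
\]
We say that $X$ has \textit{independent tails} if $ab=ba$ and $\varphi(ab)=\varphi(a)\varphi(b)$ for all $a\in\mc R$, $b\in\mc C$. For a classical separately exchangeable matrix this condition amounts to ergodicity. Put
\[
\mc J=\{2\cos(\pi/n):n\geq3\}\cup[2,\infty),
\]
the set of square roots of the finite Jones indices \cite{jon}. We call a finite positive measure $\mu$ on $[0,\infty)^2$ \textit{admissible} if it has compact support, is symmetric under $(s,t)\mapsto(t,s)$, and its restriction to the open quadrant has the form
\[
\mu|_{(0,\infty)^2}=\sum_{a}d_a\,s_at_a\,\varepsilon_{(s_a,t_a)},\qquad d_a\in\mc J .
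\]
Here $\varepsilon$ denotes a point mass, and the sum is over a countable, possibly finite or empty, set of distinct points. Finally, two noncrossing pairings $\pi,\sigma\in NC_2(k)$, drawn above and below a horizontal line, form a family of disjoint loops. After orienting a loop $\gamma$, let $r(\gamma)$ and $l(\gamma)$ count its arcs which run to the right and to the left.

\begin{maintheorem}\label{main}
Let $X$ be an infinite matrix whose entries are self-adjoint and generate a tracial W$^*$-probability space $(M,\varphi)$. The following are equivalent:
\begin{enumerate}
\item $X$ is separately $O^+$-invariant and has independent tails.
\item There is an admissible measure $\mu$ such that, for all indices,
\begin{equation}\label{mainformula}
\varphi(x_{i_1j_1}\dotsb x_{i_kj_k})=\sum_{\substack{\pi,\sigma\in NC_2(k)\\ \pi\leq\ker\mathbf i,\ \sigma\leq\ker\mathbf j}}\ \prod_{\gamma\text{ a loop of }(\pi,\sigma)}\int s^{r(\gamma)-1}t^{l(\gamma)-1}\,d\mu(s,t).
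\end{equation}
\end{enumerate}
The measure $\mu$ is unique, and every admissible measure occurs.
\end{maintheorem}

The moments of \eqref{aldous} are given by the same formula with arbitrary pairings, and with $\mu=\alpha_0^2\varepsilon_{(0,0)}+\sum_k\alpha_k^2\varepsilon_{(\alpha_k,\alpha_k)}$. There $d_a$ is the multiplicity of a singular value. Theorem \ref{main} shows that the passage from $O_n$ to $O_n^+$ has exactly three effects. The multiplicities range over $\mc J$ instead of $\N$, the atoms may leave the diagonal, and a part with no quantization appears on the axes.

Some special cases are familiar. An atom at the origin gives free semicircular entries. For $\mu=d\,\varepsilon_{(1,1)}$, the moments of $x_{11}^2$ are the meander polynomials of \cite{dgg} evaluated at $d$. If $d$ is an integer we may take $x_{ij}=\sum_{k\leq d}\xi_{ki}\otimes\eta_{kj}$, with free semicircular families $\xi$ and $\eta$; a single entry of this matrix was studied by Nica \cite{nic}. For general $d\in\mc J$, Curran, Jones and Shlyakhtenko \cite[Proposition 3.1]{cjs} found an operator with the moments of $x_{11}^2$ in the symmetric enveloping algebra of a subfactor of index $d^2$. Our existence proof draws on the same positivity as theirs. The main point is the converse: condition (1) mentions no subfactor or planar algebra, yet it forces both the loop formula and the Jones values.

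We also obtain representation theorems which need neither traciality nor independent tails. The terminology is explained in Section \ref{sec:prelim}.

\begin{maintheorem}\label{orth}
Let $X$ be an infinite matrix with self-adjoint entries in a W$^*$-probability space. The following are equivalent:
\begin{enumerate}
\item $X$ is separately $O^+$-invariant.
\item $X$ has the distribution of a matrix $(z_{ij}+q_{ij})$ in a W$^*$-probability space with an expected subalgebra $\mc B$ and families $\xi=(\xi_i^a)$, $\eta=(\eta_j^a)$, such that:
\begin{itemize}
\item $\xi$ is a free semicircular sequence over $W^*(\mc B,\eta)$, and $\eta$ is one over $W^*(\mc B,\xi)$.
\item $q_{ij}=q_{ij}^*$ is the $L^2$-limit of $p_m(\xi_i,\eta_j)$, where the $p_m$ do not depend on $i,j$ and are finite sums of monomials $b\xi^ab'\eta^{a'}b''$ and $b\eta^{a'}b'\xi^ab''$ with coefficients in $\mc B$.
\item $(z_{ij})$ is a free semicircular sequence over $\mc B$, indexed by $\N^2$, and is free from $\xi\cup\eta$ with amalgamation over $\mc B$.
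\end{itemize}
\end{enumerate}
\end{maintheorem}

For quantum permutations the data are another basic object of subfactor theory. A \textit{commuting square} is a W$^*$-probability space $\mc A$ with expected subalgebras $\mc P,\mc Q$ whose expectations commute. Let $\mc A_\infty$ be the free product of copies $\lambda_j(\mc A)$, $j\in\N$, amalgamated over $\mc P$. The algebras $\lambda_j(\mc Q)$ generate an expected subalgebra $\mc Q_\infty$. Now take the free product of copies $\kappa_i(\mc A_\infty)$, $i\in\N$, amalgamated over $\mc Q_\infty$. Both free products are the reduced von Neumann algebraic ones.

\begin{maintheorem}\label{perm}
Let $X$ be an infinite matrix with self-adjoint entries in a W$^*$-probability space. The following are equivalent:
\begin{enumerate}
\item $X$ is separately $S^+$-invariant.
\item There are a commuting square $\mc P,\mc Q\subset\mc A$ and $x=x^*\in\mc A$ such that $X$ has the distribution of $(\kappa_i\lambda_j(x))_{i,j\in\N}$.
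\end{enumerate}
\end{maintheorem}

The choice $\mc P=\mc Q=\C$ gives free identically distributed entries, and $\mc A=\mc P\vt\mc Q$ gives the example of Curran and Speicher.

Section \ref{sec:prelim} lists the results that we quote. Section \ref{sec:meanders} is the combinatorial core, and classifies a class of positive functions on meandric systems. In Section \ref{sec:sep} we relate such functions to invariant matrices and describe the tail expectations. Theorems \ref{main} and \ref{orth} are proved in Section \ref{sec:orth}, and Theorem \ref{perm} in Section \ref{sec:perm}. Section \ref{sec:concl} discusses uniqueness in Theorem \ref{perm} and some open questions.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Free probability}
The state $\varphi$ of a W$^*$-probability space is faithful and normal, and $L^2(M)$ carries the norm $\varphi(a^*a)^{1/2}$. A von Neumann subalgebra $1\in\mc D\subset M$ is \textit{expected} if there is a $\varphi$-preserving conditional expectation $E_{\mc D}$ onto it. By Takesaki's theorem \cite{tak}, this means that $\mc D$ is invariant under the modular group. Hence an algebra generated by expected subalgebras is expected, and so is the fixed point algebra of a group of $\varphi$-preserving automorphisms.

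We write $NC(k)$ and $NC_2(k)$ for the noncrossing partitions and pairings of $\{1,\dotsc,k\}$. The partition $\ker\mathbf i$ groups the positions at which $(i_1,\dotsc,i_k)$ has equal entries, so $\pi\leq\ker\mathbf i$ says that $\mathbf i$ is constant on the blocks of $\pi$.

\begin{definition}
Self-adjoint elements $\xi_i^a$ form a \textit{free semicircular sequence} over an expected subalgebra $\mc D$ if their only nonzero $\mc D$-valued free cumulants \cite{sp} are the covariances $E_{\mc D}[\xi_i^a\,y\,\xi_i^{a'}]=\theta_{aa'}(y)$, $y\in\mc D$, and these do not depend on $i$.
\end{definition}

Equivalently, $E_{\mc D}[y_0\xi^{a_1}_{i_1}y_1\dotsb\xi^{a_k}_{i_k}y_k]$ is a sum over the $\pi\in NC_2(k)$ with $\pi\leq\ker\mathbf i$, and the term of $\pi$ is computed by repeatedly replacing an innermost pair by its covariance. We need the following case of the freeness criterion of Nica, Shlyakhtenko and Speicher.

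\begin{proposition}[\cite{nss}]\label{nss}
Let $\mc B\subset\mc N$ be expected and $\theta:\mc B\to\mc B$. A family $(z_e)$ is a free semicircular sequence over $\mc N$ with covariance $\theta\circ E_{\mc B}$ if and only if it is one over $\mc B$ with covariance $\theta$ and is free from $\mc N$ over $\mc B$.
\end{proposition}

We also use a standard consequence of the iterated Cauchy--Schwarz inequality. If a positive functional on an algebra with self-adjoint generators is $O(C^k)$ on words of length $k$, then the generators are bounded in its GNS representation.

\subsection{Free quantum groups}
The algebra $C(O_n^+)$ is the universal C$^*$-algebra generated by the self-adjoint entries of an orthogonal matrix $(u_{ij})_{i,j\leq n}$. Requiring the $u_{ij}$ to be projections gives $C(S_n^+)$. A function $f$ on $\{1,\dotsc,n\}^k$ is \textit{invariant} if
\[
\sum_{\mathbf h}f(\mathbf h)\,u_{h_1i_1}\dotsb u_{h_ki_k}=f(\mathbf i)\,1\qquad\text{for all }\mathbf i.
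\]
The invariant functions are spanned by the indicators of the conditions $\pi\leq\ker\mathbf i$, where $\pi\in NC_2(k)$ for $O_n^+$ and $\pi\in NC(k)$ for $S_n^+$ \cite{bs}. A coaction on polynomials in bounded variables which preserves their distribution extends to a normal, state-preserving coaction on the von Neumann algebra they generate \cite[Theorem 3.3]{cur1}.

\begin{theorem}[{\cite{ks}, \cite[Theorem 1.1]{cur1}}]\label{definetti}
Let $\rho_i$, $i\in\N$, be unital $*$-homomorphisms from a $*$-algebra into $M$, whose ranges generate $M$. The functions $\mathbf i\mapsto\varphi(\rho_{i_1}(a_1)\dotsb\rho_{i_k}(a_k))$ are all $S_n^+$-invariant, for every $n$, if and only if the $\rho_i$ are free and identically distributed over some expected subalgebra.
\end{theorem}

\subsection{The Jones values}
For $\rho,\rho'\in NC_2(2k)$, let $|\rho\vee\rho'|$ be the number of loops they form. The following is the positivity criterion for the Markov trace on the Temperley--Lieb algebras, stated in terms of Gram matrices as in \cite{dgg}.

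\begin{theorem}[Jones \cite{jon}, Wenzl \cite{wen}]\label{jones}
Let $d>0$. The matrices $(d^{|\rho\vee\rho'|})_{\rho,\rho'\in NC_2(2k)}$ are positive semidefinite for all $k$ if and only if $d\in\mc J$.
\end{theorem}

\section{Positive functions on meandric systems}\label{sec:meanders}

A \textit{meandric system} $D$ is a finite linearly ordered set with two noncrossing pairings $\pi,\sigma$, whose pairs we call \textit{upper} and \textit{lower arcs}. We write $|D|$ for the number of points. An interval is \textit{upper closed} if it is a union of upper arcs, \textit{lower closed} if it is a union of lower arcs, and \textit{closed} if it is both.

\subsection{Three moves}
Each of the following changes of order takes meandric systems to meandric systems.
\begin{itemize}
\item[(R)] Move the first point to the end.
\item[(S)] Interchange two adjacent intervals, one upper closed and the other lower closed.
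\item[(T)] Interchange two adjacent intervals, one of which is closed.
\end{itemize}
Later (R) will come from traciality, and (S) and (T) from independence of the tails.

Fix a finite set $P$ with two pairings, and orient each of its loops. A \textit{layout} of $P$ is a linear order making both pairings noncrossing. Two layouts are \textit{equivalent} if they are connected by moves. In a layout, an arc has positive \textit{sign} if it runs to the right, and negative sign otherwise. The moves (S) and (T) preserve every sign, since no arc joins the two intervals. The move (R) reverses the two arcs at the first point, which have opposite signs. Thus $r(\gamma)$ and $l(\gamma)$ are invariants. They turn out to be the only ones.

\begin{lemma}\label{layouts}\hfill
\begin{enumerate}
\item In any layout, the numbers $r(\gamma)$ and $l(\gamma)$ are odd.
\item If $P$ is a single loop with $r+l$ arcs, where $r,l$ are odd, then any $r$ consecutive arcs are precisely the positive arcs of some layout.
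\item Two layouts of $P$ which give the same value of $r(\gamma)$ for every loop $\gamma$ are equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p,p',p''$ be successive points on a loop of length at least four. We \textit{contract} them by merging them into one point and deleting the two arcs between them. This gives a smaller set $P'$ with two pairings. Any layout of $P'$ can be \textit{expanded} to a layout of $P$, by replacing the merged point with the interval $p,p',p''$ or with its reverse. The two restored arcs receive a common sign, which we may choose, and the other signs are unchanged. Upper or lower closed intervals expand to intervals of the same kind. So, once the sign is chosen, equivalent layouts have equivalent expansions.

Call two successive arcs of equal sign a \textit{run}. We make two claims.

\textit{Every loop of length at least four has a run.} Otherwise each of its points has both neighbours on the same side. Let $p<q$ be the ends of a shortest arc of the loop. The other arc at $p$ then ends to the right of $q$, and the other arc at $q$ ends to the left of $p$. These two arcs belong to the same pairing and they cross, a contradiction.

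\textit{A layout with a run can be changed by moves} (S) \textit{into an expansion at that run.} Let the run be $p<p'<p''$. By symmetry we may assume that $\{p,p'\}$ is upper and $\{p',p''\}$ is lower. Interchange the upper closed interval $[p,p']$ with the lower closed open interval $(p',p'')$. Now $\{p',p''\}$ is a lower closed interval. Interchanging it with the upper closed open interval $(p,p')$ makes $p,p',p''$ consecutive, as claimed.

A loop of length two has $r=l=1$, so (1) follows from the two claims by induction. For (2), the case $r=l=1$ is clear. If $r\geq3$, contract two successive arcs among those which are to be positive, apply induction, and expand with positive sign. The case $l\geq3$ is the same.

We prove (3) by induction on $|P|$. Suppose first that all loops have length two. By (T) we can make each loop an interval, and arrange these intervals in any order. The two points of the first loop can be exchanged by (R) followed by (T), in the pattern $p\,q\,W\to q\,W\,p\to q\,p\,W$. So all layouts are equivalent.

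In general, consider the layouts with the given values of all $r(\gamma)$. If two of them share a run, with the same sign, then they are equivalent by the second claim and the induction hypothesis. Choose a loop $\gamma$ of length $r+l\geq4$, where $r=r(\gamma)$, and number its arcs cyclically. By (2), for each $e$ there is a layout $N_e$ in which $\gamma$ comes first and has positive arcs $e+1,\dotsc,e+r$, and the other points follow in the order of one of the given layouts. Since $r\geq3$ or $l\geq3$, the layouts $N_e$ and $N_{e+1}$ share a run with the same sign. So all the $N_e$ are equivalent. Each given layout has a run on $\gamma$. If it is positive then $r\geq3$, and if it is negative then $l\geq3$. In either case it occurs with the same sign in some $N_e$.
\end{proof}

A complex function $c$ on meandric systems is \textit{multiplicative} if $c(\emptyset)=1$ and $c$ takes concatenations to products.

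\begin{proposition}\label{product}
A function $c$ is multiplicative and invariant under \textup{(R), (S), (T)} if and only if
\[
c(D)=\prod_{\gamma}L\bigl(s^{r(\gamma)-1}t^{l(\gamma)-1}\bigr)
\]
for a linear functional $L$ on $\C[s^2,t^2]$ which is symmetric in $s$ and $t$. This functional is unique.
\end{proposition}

\begin{proof}
Such a product is clearly multiplicative and invariant. Conversely, by Lemma \ref{layouts}(3), $D$ is equivalent to the concatenation of its loops, and the value of $c$ on one oriented loop depends only on $(r,l)$. By parts (1) and (2), the pairs which occur are exactly the pairs of odd numbers. Reversing the orientation exchanges $r$ and $l$.
\end{proof}

When $L$ is integration against a symmetric measure $\mu$, we denote this function by $c_\mu$.

\subsection{Reflection positivity}
An \textit{open system} is defined like a meandric system, except that a point may carry a vertical upper ray in place of its upper arc, and a vertical lower ray in place of its lower arc. Rays may not cross arcs. The \textit{type} of the system is the pair (number of upper rays, number of lower rays). For $D,D'$ of the same type, we form a meandric system $D^*D'$ as follows. Put the left-right mirror image of $D$ to the left of $D'$. Join the image of the $m$-th upper ray of $D$ to the $m$-th upper ray of $D'$, and do the same below. We write $p^*$ for the image of a point $p$ of $D$.

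\begin{definition}
A function $c$ is \textit{reflection positive} if, for each type, the kernel $(D,D')\mapsto c(D^*D')$ is positive semidefinite.
\end{definition}

This is a two-sided form of the positivity condition for functions on pair partitions in \cite{gm}.

\begin{theorem}\label{classification}
For a function $c$ on meandric systems, the following are equivalent:
\begin{enumerate}
\item $c$ is multiplicative, invariant under \textup{(R), (S), (T)}, reflection positive, and satisfies $|c(D)|\leq C^{|D|}$ for some $C$.
\item $c=c_\mu$ for an admissible measure $\mu$.
\end{enumerate}
The measure $\mu$ is unique.
\end{theorem}

\begin{proof}
Uniqueness holds because a compactly supported measure on $[0,\infty)^2$ is determined by the integrals of polynomials in $s^2,t^2$.

(1) $\Rightarrow$ (2). Let $L$ be as in Proposition \ref{product}. By $m+n$ expansions we can replace a point $p$ of an open or meandric system by a path which, followed from its lower end to its upper end, has $2m$ arcs running right and $2n$ arcs running left. We call this giving $p$ the \textit{label} $f_p=s^{2m}t^{2n}$, and extend multilinearly to labels in $\mathbb R[s^2,t^2]$. The value of $c$ on a labelled meandric system is the product over its loops of
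\begin{equation}\label{labelled}
L\Bigl(s^{r(\gamma)-1}t^{l(\gamma)-1}\prod_{p\in\gamma\text{ upward}}f_p(s,t)\prod_{p\in\gamma\text{ downward}}f_p(t,s)\Bigr).
\end{equation}
Here upward and downward refer to the direction in which $\gamma$ crosses the line. In a mirror image, $p^*$ has the label $f_p(t,s)$. Reflection positivity extends to labelled systems by multilinearity.

If $D$ is one point with label $f$, then $c(D^*D)=L(f^2)$. If $D$ is two points joined by an upper arc, with labels $f$ and $1$, then $c(D^*D)=L(s^2f^2)$. So these numbers are nonnegative, and by symmetry so is $L(t^2f^2)$. Also $|L(s^{2m}t^{2n})|\leq C^{2m+2n+2}$. Hence $s^2$ and $t^2$ act in the GNS representation of $L$ as commuting bounded positive operators. The joint spectral measure of their square roots is a compactly supported measure $\mu$ on $[0,\infty)^2$ representing $L$. It is symmetric by uniqueness, and $c=c_\mu$.

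Formula \eqref{labelled} now makes sense for bounded real Borel labels. These are bounded $\mu$-almost everywhere limits of polynomial labels, so reflection positivity holds for them too.

Let $\Omega$ be a Borel set with compact closure in $(0,\infty)^2$, and put
\[
d=\nu(\Omega),\qquad\text{where } d\nu=(st)^{-1}d\mu.
\]
We will choose labels which give every loop the value $d$. For $\rho\in NC_2(2k)$, let $D_\rho$ have points $1,\dotsc,2k$, upper arcs $\rho$, and $2k$ lower rays. Each arc joins an odd point $p$ to an even point $q$. Give $q$ the label $1$, and give $p$ the label
\[
1_\Omega\,(st)^{-1/2}s^{-1}\quad\text{if }p<q,\qquad\qquad 1_\Omega\,(st)^{-1/2}t^{-1}\quad\text{if }p>q.
\]
Orient the loops of $D_\rho^*D_{\rho'}$ upward at the odd points of $D_{\rho'}$ and at the images of the even points of $D_\rho$. An upper arc of $D_{\rho'}$ runs from $p$ to $q$, and the image of an upper arc of $D_\rho$ runs from $q^*$ to $p^*$. In both cases it runs to the right exactly when $p<q$. The point $p^*$ is downward, so it contributes $f_p(s,t)$ to \eqref{labelled}. Each upper arc, together with the labels at its ends, therefore contributes $1_\Omega(st)^{-1/2}$. The lower arcs join $m^*$ to $m$, and run to the right for odd $m$ and to the left for even $m$. These two kinds alternate along a loop. So a loop with $2h$ upper arcs has the value
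\[
\int(st)^{-1}\cdot 1_\Omega\,(st)^{-h}\cdot(st)^{h}\,d\mu=d.
\]
Thus $c(D_\rho^*D_{\rho'})=d^{|\rho\vee\rho'|}$, and Theorem \ref{jones} gives $\nu(\Omega)\in\{0\}\cup\mc J$. In particular the locally finite measure $\nu$ on $(0,\infty)^2$ takes no value in $(0,1)$ on such sets. Hence it is purely atomic, with masses in $\mc J$, and $\mu$ is admissible.

(2) $\Rightarrow$ (1). Only reflection positivity needs proof. Suppose first that $\mu$ is supported on a finite subset $A$ of the open quadrant, with mass $d_as_at_a$ at $a=(s_a,t_a)$. Write $\bar a=(t_a,s_a)$, so that $d_{\bar a}=d_a$. A loop has the value $\sum_a d_a\,s_a^{r(\gamma)}s_{\bar a}^{\,l(\gamma)}$.

A \textit{colouring} of a system is a map $\chi$ from its points to $A$ such that $\chi(q)=\overline{\chi(p)}$ for every arc $\{p,q\}$. On an oriented loop it takes one value $a$ at the upward points and the value $\bar a$ at the downward points. We then put $d_\gamma=d_a$. An upper arc runs to the right exactly when its left end is upward, and a lower arc does so exactly when its right end is upward. Consequently
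\begin{equation}\label{statesum}
c_\mu(D)=\sum_\chi\ \prod_\gamma d_\gamma\prod_{\substack{\text{upper arcs}\\ p<q}}s_{\chi(p)}\prod_{\substack{\text{lower arcs}\\ p<q}}s_{\chi(q)} .
\end{equation}
For an open system $D$ and a list $\mathbf b$ of colours for its rays, let $F_{\mathbf b}(D)$ be the same sum, taken over the colourings in which the point carrying each ray has the prescribed colour. Only arcs and closed loops contribute factors.

Giving $p^*$ the colour $\overline{\chi(p)}$ identifies the colourings of $D^*D'$ with the pairs of colourings of $D$ and $D'$ having the same list $\mathbf b$. The image of an arc of $D$ has the same weight in \eqref{statesum} as the arc itself. The arcs made by joining rays contribute a factor $w(\mathbf b)>0$ which depends only on $\mathbf b$.

It remains to count the loops passing through both halves. The paths of $D$ pair off its rays. This pairing is noncrossing when the upper rays are listed from left to right, followed by the lower rays from right to left. If $F_{\mathbf b}(D)\neq0$, then for each class $o=\{a,\bar a\}$ it restricts to a noncrossing pairing $\rho_o(D)$ of the rays with colours in $o$. Writing $d_o=d_a$, we obtain
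\[
c_\mu(D^*D')=\sum_{\mathbf b}w(\mathbf b)\,F_{\mathbf b}(D)F_{\mathbf b}(D')\prod_o d_o^{\,|\rho_o(D)\vee\rho_o(D')|}.
\]
Each summand is positive semidefinite, by Theorem \ref{jones} and the Schur product theorem.

A general admissible $\mu$ is a weak limit of measures of this kind with uniformly bounded supports. Indeed, keep a finite symmetric set of the interior atoms. Approximate the part on the axes by a finitely supported symmetric measure on the axes, and translate that measure by $(\epsilon,\epsilon)$. For small $\epsilon$ the translated atoms have $d_a\geq2$. Reflection positivity passes to the limit.
\end{proof}

\section{Separately invariant matrices}\label{sec:sep}

\begin{definition}
Let $G$ be $O^+$ or $S^+$. The matrix $X$ is \textit{separately $G$-invariant} if, for all $n$ and $k$, the moment $\varphi(x_{i_1j_1}\dotsb x_{i_kj_k})$ with indices at most $n$ is a $G_n$-invariant function of $\mathbf i$ for each $\mathbf j$, and a $G_n$-invariant function of $\mathbf j$ for each $\mathbf i$.
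\end{definition}

\subsection{Moments}
Given a function $c$ on meandric systems, define a functional on the free algebra with self-adjoint generators $t_{ij}$ by
\begin{equation}\label{phic}
\varphi_c(t_{i_1j_1}\dotsb t_{i_kj_k})=\sum_{\substack{\pi,\sigma\in NC_2(k)\\ \pi\leq\ker\mathbf i,\ \sigma\leq\ker\mathbf j}}c(\pi,\sigma).
\end{equation}
Note that $c(\pi,\sigma)$ is the value of $\varphi_c$ on any word with $\ker\mathbf i=\pi$ and $\ker\mathbf j=\sigma$.

\begin{lemma}\label{moments}\hfill
\begin{enumerate}
\item $X$ is separately $O^+$-invariant if and only if its distribution is $\varphi_c$ for some $c$.
\item $\varphi_c$ is positive if and only if $c$ is reflection positive.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $V$ be the space of functions on $\{1,\dotsc,n\}^k$, and $V_0$ the invariant ones. Separate invariance says that the moment function lies in $(V_0\otimes V)\cap(V\otimes V_0)=V_0\otimes V_0$, which is \eqref{phic}. For $n\geq k$ the coefficients are themselves moments, so they do not depend on $n$.

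(2) Say that an open system \textit{fits} a word if its points are the letters of the word, its upper arcs join letters in the same row, and its lower arcs join letters in the same column. Cutting each meandric system between $w^*$ and $w'$ gives
\[
\varphi_c(w^*w')=\sum c(D^*D').
\]
The sum is over the $D$ fitting $w$ and $D'$ fitting $w'$ with the same list of row indices on the upper rays, and the same list of column indices on the lower rays. Grouping the terms by these lists shows that reflection positivity implies positivity.

Conversely, take finitely many open systems of one type. For each such $D$ and each $m\in\N$, choose a word $w_{D,m}$ which $D$ fits, as follows. The upper rays carry the rows $1,2,\dotsc$, the lower rays carry the columns $1,2,\dotsc$, and every arc carries an index used nowhere else in any of the words. Then $\varphi_c(w_{D,m}^*w_{D',m'})=c(D^*D')$ unless $(D,m)=(D',m')$, and in that case the value does not depend on $m$. So the Gram matrix of the averages $N^{-1}\sum_{m\leq N}w_{D,m}$ converges to $(c(D^*D'))$.
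\end{proof}

\subsection{Tail expectations}
A separately invariant matrix is separately exchangeable, because $S_n\subset S_n^+\subset O_n^+$. We may therefore relabel its rows and columns by $\Z$; the submatrix with positive indices then has the original distribution. Put
\[
M_{I,J}=W^*(x_{ij}:i\in I,\ j\in J).
\]
Since $\varphi$ is faithful, injections of $I$ and $J$ into $\Z$ induce a state-preserving embedding of $M_{I,J}$ in $M$.

Let $K\subset\Z$ have infinite complement. Let $\mc R_K$ be the fixed point algebra of the finite row permutations supported outside $K$, and $E_K$ the expectation onto it. Define $E_K'$ in the same way for columns. The next lemma is a standard argument for exchangeable sequences, and it applies equally to $E'_K$.

\begin{lemma}\label{tails}
Let $F$ range over the finite subsets of $\Z\setminus K$, and let $J\subset\Z$.
\begin{enumerate}
\item If $a\in M_{K\cup F,J}$, then $E_K[a]\in M_{\Z,J}$, and $\varphi(bab')=\varphi(bE_K[a]b')$ for $b,b'\in M_{\Z\setminus F,\Z}$.
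\item $\mc R_K=\bigcap_FM_{\Z\setminus F,\Z}$. In particular $\mc R_\emptyset=\mc R$.
\item If $K$ is infinite, then $E_K$ maps $M_{\Z,J}$ onto $M_{K,J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose finite permutations $g_m$ supported outside $K$, with the sets $g_m(F)$ pairwise disjoint. If $b,b'$ are words in the entries, then $\varphi(b\,g_m(a)\,b')$ is eventually constant by exchangeability, and its eventual value does not depend on the choice of $(g_m)$. So the bounded sequence $g_m(a)$ has an ultraweak limit which does not depend on this choice. The limit is therefore in $\mc R_K$. Since $E_K[g_m(a)]=E_K[a]$, we get
\begin{equation}\label{weaklimit}
g_m(a)\longrightarrow E_K[a].
\end{equation}
If the words $b,b'$ avoid the rows in $F$, the eventual value is $\varphi(bab')$. This proves (1), by normality in $b$ and $b'$ separately.

By \eqref{weaklimit}, $E_K$ takes every word into the intersection in (2), and the opposite inclusion is clear. For (3), let $a$ be a word. Moving its rows outside $K$ to disjoint sets of unused rows inside $K$ gives the same eventual values. Hence $E_K[a]$ is also a limit of elements of $M_{K,J}$.
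\end{proof}

As in Aldous' proof \cite{ald}, the entries with a nonpositive index will serve as hidden variables. We write
\[
Z=\{i\in\Z:i\leq0\},\qquad Z_i=Z\cup\{i\},\qquad \mc B=M_{Z,Z}.
\]
If $I$ and $J$ are infinite with infinite complements, then $M_{I,J}$ is expected by Lemma \ref{tails}(3), with expectation $E'_JE_I$. In particular $E_{\mc B}=E'_ZE_Z$.

\section{The free orthogonal case}\label{sec:orth}

\subsection{Independent tails}
We first translate independence into the moves of Section \ref{sec:meanders}.

\begin{proposition}\label{independence}
Let $X$ have distribution $\varphi_c$. Then $X$ has independent tails if and only if $c$ is multiplicative and invariant under \textup{(S)} and \textup{(T)}.
\end{proposition}

\begin{proof}
Let $b,w,w',b'$ be words in the entries. Suppose that the rows of $w$ occur in none of the other three, and that the columns of $w'$ occur in none of the other three. The element $E_{\mc R}[w]$ involves only the columns of $w$. Applying Lemma \ref{tails}(1) to rows and then to columns therefore gives
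\begin{equation}\label{swap}
\varphi(bww'b')=\varphi(bE_{\mc R}[w]E_{\mc C}[w']b'),\qquad \varphi(bw'wb')=\varphi(bE_{\mc C}[w']E_{\mc R}[w]b').
\end{equation}
In the same way, if neither the rows nor the columns of $w$ occur in $b$ or $b'$, then
\begin{equation}\label{closed}
\varphi(bwb')=\varphi(b\,E_{\mc C}E_{\mc R}[w]\,b').
\end{equation}

Suppose that the tails are independent, and realize $c(\pi,\sigma)$ as the moment of a word with kernels exactly $\pi$ and $\sigma$. The two sides of a move (S) are then the two moments in \eqref{swap}, which agree because $\mc R$ and $\mc C$ commute. Also $E_{\mc C}$ equals $\varphi$ on $\mc R$. So \eqref{closed} reads $\varphi(bwb')=\varphi(w)\varphi(bb')$, which gives multiplicativity and invariance under (T).

Conversely, let $w,w',b'$ be arbitrary words and $b=1$. Moving the rows of $w$ and the columns of $w'$ does not change $E_{\mc R}[w]$ or $E_{\mc C}[w']$, so we may assume that \eqref{swap} applies. In each term of the expansion \eqref{phic} of $\varphi(ww'b')$, the interval of $w$ is upper closed and that of $w'$ is lower closed. The move (S) matches these terms with those of $\varphi(w'wb')$. Since $b'$ is arbitrary, $E_{\mc R}[w]$ and $E_{\mc C}[w']$ commute. When $b'=1$ the two intervals are complementary, hence both closed, and multiplicativity gives $\varphi(E_{\mc R}[w]E_{\mc C}[w'])=\varphi(w)\varphi(w')$. Such elements span ultraweakly dense subspaces of $\mc R$ and $\mc C$.
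\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (1). By Lemma \ref{moments}, the distribution of $X$ is $\varphi_c$ with $c$ reflection positive. Each value of $c$ is a moment, so $|c(D)|\leq\|x_{11}\|^{|D|}$, and traciality gives invariance under (R). Proposition \ref{independence} supplies the remaining hypotheses of Theorem \ref{classification}. Hence $c=c_\mu$ for a unique admissible $\mu$, which is (2).

The implication (2) $\Rightarrow$ (1) follows from Lemma \ref{moments}(1) and Propositions \ref{product} and \ref{independence}.

Finally let $\mu$ be any admissible measure, and $c=c_\mu$. The functional $\varphi_c$ is positive by Theorem \ref{classification} and Lemma \ref{moments}(2), and it is tracial by invariance under (R). Since $|NC_2(k)|\leq2^k$, it is bounded by $(4C)^k$ on words of length $k$. So the $t_{ij}$ are bounded in the GNS representation. The vector state is a trace on the von Neumann algebra they generate, and is therefore faithful. This gives a matrix satisfying \eqref{mainformula}.
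\end{proof}

\subsection{The general representation}
We now drop traciality and independence.

\begin{proof}[Proof of Theorem \ref{orth}]
(2) $\Rightarrow$ (1). Consider a word in the $z_{ij}$, the $\xi_i^a$ and elements of $W^*(\mc B,\eta)$. By Proposition \ref{nss}, its moment is a sum, over noncrossing pairings of the letters $z$, of nested expectations onto $\mc B$. Expand each of these over noncrossing pairings of the letters $\xi$, using $E_{\mc B}=E_{\mc B}E_{W^*(\mc B,\eta)}$. The result has the form $\sum_{\pi\leq\ker\mathbf i}c_\pi$, where $\mathbf i$ lists the row indices of the letters $z$ and $\xi$, the $\pi$ are noncrossing pairings, and $c_\pi$ does not depend on $\mathbf i$.

Hence there is a state-preserving coaction of $O_n^+$ which fixes $W^*(\mc B,\eta)$ and rotates the first $n$ rows of $z$ and $\xi$. It rotates the rows of $(p_m(\xi_i,\eta_j))$ in the same way. It is isometric in $L^2$, so it also rotates the rows of $(q_{ij})$. This is invariance in the rows, and the argument for columns is symmetric.

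(1) $\Rightarrow$ (2). Index $X$ by $\Z$ and let $\mc B=M_{Z,Z}$. For $i,j\geq1$ and $a\in Z$, put $\xi_i^a=x_{ia}$ and $\eta_j^a=x_{aj}$. For each $n$ there are two state-preserving coactions of $O_n^+$ on $M$. One rotates the rows $1,\dotsc,n$ and the other rotates the columns $1,\dotsc,n$.

The row coactions fix $W^*(\mc B,\eta)=M_{Z,\Z}$. So a moment of the $\xi_i^a$ with coefficients in this algebra is a sum, over the noncrossing pairings $\pi\leq\ker\mathbf i$, of the corresponding moments with kernel exactly $\pi$. By Lemma \ref{tails}(1), each of these is computed by repeatedly applying $E_Z$ to an innermost pair. Thus $\xi$ is a free semicircular sequence over $W^*(\mc B,\eta)$, as in \cite{cur2}. The same holds for $\eta$ over $W^*(\mc B,\xi)$.

Call a matrix $(y_{ij})_{i,j\geq1}$ over $M$ \textit{covariant} if all these coactions transform it in the same way as $(x_{ij})$. Let $w$ be a word in elements of $\mc B$, the $\xi_i^a$, the $\eta_j^a$, and entries of covariant matrices. The proof of Lemma \ref{moments}(1) gives
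\begin{equation}\label{wick}
\varphi(w)=\sum_{\pi,\sigma}\varphi(w_{\pi,\sigma}).
\end{equation}
Here $\pi$ runs over the noncrossing pairings of the letters having a positive row index which join only equal indices, and $\sigma$ is the same for columns. The word $w_{\pi,\sigma}$ is $w$ with its positive indices changed so that their kernels are exactly $\pi$ and $\sigma$.

\textit{Step 1: the quadratic part.} Let $Q_{ij}$ be the span of the sets $\mc B\xi_i^a\mc B\eta_j^{a'}\mc B$ and $\mc B\eta_j^{a'}\mc B\xi_i^a\mc B$. Let $q_{ij}\in L^2(M)$ be the projection of $x_{ij}$ onto its closure, and put $z_{ij}=x_{ij}-q_{ij}$. By exchangeability, $q_{ij}=\lim p_m(\xi_i,\eta_j)$ with $p_m$ independent of $i,j$. Consider the algebras
\[
\mc N_{ij}=W^*(\mc B,\xi_i,\eta_j)\ \subset\ \mc N=W^*(\mc B,\xi,\eta)\ \subset\ \mc N_{ij}'=W^*(x_{hl}:(h,l)\neq(i,j)).
\]
Each is generated by expected algebras $M_{I,J}$, and so is expected. We claim that $q_{ij}$ is the expectation of $x_{ij}$ onto all three.

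Choose bijections $Z_i\to\Z$ fixing $i$ and $Z_j\to\Z$ fixing $j$. They induce a state-preserving isomorphism $M_{Z_i,Z_j}\to M$ which fixes $x_{ij}$. It takes $\mc N_{ij}$ onto $\mc N'_{ij}$, and $Q_{ij}$ onto a self-adjoint space $Q'_{ij}\supset Q_{ij}$. A vector at the same distance from two nested closed subspaces has the same projection onto both. So $x_{ij}$ has the same expectation onto $\mc N_{ij}$ and $\mc N'_{ij}$, and $z_{ij}\perp Q'_{ij}$.

Let $w$ be a word in $\mc B,\xi_i,\eta_j$. Formula \eqref{wick} applies to $wz_{ij}$, because $(z_{ij})$ is an $L^2$-limit of covariant matrices and occurs as the last letter. We may keep the indices of this letter equal to $i,j$. Every term is then $\varphi(w'z_{ij})$, where $w'$ has exactly one letter $\xi_i^a$, exactly one letter $\eta_j^{a'}$, and all other letters in $M_{\Z\setminus\{i\},\Z\setminus\{j\}}$. Such a word lies in $Q'_{ij}$, so the term vanishes. Hence $z_{ij}\perp\mc N_{ij}$, which proves the claim.

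It follows that $q_{ij}$ and $z_{ij}$ are bounded self-adjoint elements of $M_{Z_i,Z_j}$, and that
\begin{equation}\label{centred}
E_{\mc N'_{ij}}[z_{ij}]=0.
\end{equation}
The matrix $(z_{ij})$ is covariant, since the coactions are isometric in $L^2$.

\textit{Step 2: the noise.} Let $w=a_0z_{e_1}a_1\dotsb z_{e_k}a_k$, where $e_p\in\N^2$ and the $a_p$ are words in $\mc B,\xi,\eta$. If some $z_{ij}$ occurs just once in $w_{\pi,\sigma}$, then all other letters lie in $\mc N'_{ij}$, and $\varphi(w_{\pi,\sigma})=0$ by \eqref{centred}. So in the surviving terms of \eqref{wick}, $\pi$ and $\sigma$ restrict to the same pairing $\rho$ of the letters $z$. Let $w_\rho$ be obtained from $w$ by giving each pair of $\rho$ a new row and a new column, leaving the $a_p$ unchanged. Comparing \eqref{wick} for $w$ and for the $w_\rho$ gives
\[
\varphi(w)=\sum_{\substack{\rho\in NC_2(k)\\ \rho\leq\ker\mathbf e}}\varphi(w_\rho).
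\]

Let $z_e\,a\,z_e$ be an innermost pair of $w_\rho$. In \eqref{wick} for $w_\rho$, these two letters $z_e$ are joined by both pairings. Hence the letters of $a$ can be paired only with each other, and we may move the positive indices of $a$ to new rows and columns without changing $\varphi(w_\rho)$. By Lemma \ref{tails} for rows and for columns, we may then replace $a$ by $E_{\mc B}[a]$. By the same lemma we may replace $z_eE_{\mc B}[a]z_e$ by $\theta(E_{\mc B}[a])$, where $\theta(b)=E_{\mc B}[z_{11}bz_{11}]$.

Iterating gives the moment formula for a free semicircular sequence over $\mc N$ with covariance $\theta\circ E_{\mc B}$. It extends to all $a_p\in\mc N$ by normality in each variable, and it determines the $\mc N$-valued moments since $a_0$ is arbitrary. Proposition \ref{nss} completes the proof.
\end{proof}

\section{The free permutation case}\label{sec:perm}

The construction in Theorem \ref{perm} treats rows and columns differently. We have to check that the second free product preserves the symmetry created by the first.

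\begin{proof}[Proof of Theorem \ref{perm}]
(2) $\Rightarrow$ (1). Invariance in the rows is Theorem \ref{definetti} for the $\kappa_i$. For the columns, let $\mc L=L^\infty(S_n^+)$, with Haar state $\int$. Theorem \ref{definetti} for the $\lambda_j$ gives a state-preserving coaction $\beta:\mc A_\infty\to\mc A_\infty\vt\mc L$, with
\[
\beta(\lambda_j(a))=\sum_{h\leq n}\lambda_h(a)\otimes u_{hj}\quad(j\leq n),\qquad\beta(\lambda_j(a))=\lambda_j(a)\otimes1\quad(j>n).
\]
It maps $\mc Q_\infty$ into $\mc Q_\infty\vt\mc L$. The elements $\beta(q)(1\otimes f)$, with $q\in\mc Q_\infty$ and $f\in\mc L$, span an ultraweakly dense subspace of that algebra. Indeed, if $u$ is extended by the identity matrix to indices larger than $n$, then orthogonality gives
\[
\sum_{\mathbf j}\beta\bigl(\lambda_{j_1}(q_1)\dotsb\lambda_{j_k}(q_k)\bigr)(1\otimes u_{h_kj_k}\dotsb u_{h_1j_1})=\lambda_{h_1}(q_1)\dotsb\lambda_{h_k}(q_k)\otimes1 .
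\]
Let $a\in\mc A_\infty$ satisfy $E_{\mc Q_\infty}[a]=0$. Then
\[
(\varphi\otimes\textstyle\int)\bigl((1\otimes f^*)\beta(q)^*\beta(a)\bigr)=\varphi(q^*a)\int f^*=0,
\]
and so $(E_{\mc Q_\infty}\otimes\id)\beta(a)=0$.

We claim that for all $a_1,\dotsc,a_k\in\mc A_\infty$,
\begin{equation}\label{interchange}
(\varphi\otimes\id)\bigl[(\kappa_{i_1}\otimes\id)\beta(a_1)\dotsb(\kappa_{i_k}\otimes\id)\beta(a_k)\bigr]=\varphi(\kappa_{i_1}(a_1)\dotsb\kappa_{i_k}(a_k))\,1 .
\end{equation}
The homomorphisms $(\kappa_i\otimes\id)\beta$ agree on $\mc Q_\infty$, so both sides define linear maps on the algebraic amalgamated free product. This is spanned by $\mc Q_\infty$ and the alternating products of centred elements. On $\mc Q_\infty$ the two sides agree because $\beta$ preserves the state. On an alternating centred product both vanish, because $\beta$ preserves centredness and the algebras $\kappa_i(\mc A_\infty)\vt\mc L$ are free over $\mc Q_\infty\vt\mc L$. This proves \eqref{interchange}. Taking $a_p=\lambda_{j_p}(x)$ gives invariance in the columns, since $\int$ is faithful on polynomials in the $u_{ij}$.

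(1) $\Rightarrow$ (2). Index $X$ by $\Z$, and put
\[
\mc A=M_{Z_1,Z_1},\qquad\mc P=M_{Z_1,Z},\qquad\mc Q=M_{Z,Z_1},\qquad x=x_{11}.
\]
By Lemma \ref{tails}(3), the expectations of $\mc A$ onto $\mc P$ and $\mc Q$ are the restrictions of $E'_Z$ and $E_Z$. Their product in either order is $E_{\mc B}$, so this is a commuting square.

For $i\geq1$, let $\rho_i:M_{Z_1,\Z}\to M_{Z_i,\Z}$ be the isomorphism moving row $1$ to row $i$. For $i\leq n$, the coaction of $S_n^+$ on the rows $1,\dotsc,n$ sends $\rho_i(a)$ to $\sum_h\rho_h(a)\otimes u_{hi}$. Indeed, both are normal homomorphisms in $a$, and they agree on the entries. By Theorem \ref{definetti}, the $\rho_i$ are free and identically distributed over some expected $\mc D$.

The elements $\rho_i(a)-E_{\mc D}[\rho_1(a)]$ are orthogonal and bounded, so they tend weakly to zero. Comparison with \eqref{weaklimit} gives $E_{\mc D}\rho_i=E_Z\rho_i$. In particular $M_{Z,\Z}\subset\mc D$ and $E_Z=E_ZE_{\mc D}$. It follows that the algebras $M_{Z_i,\Z}$ are free copies of $M_{Z_1,\Z}$ over $M_{Z,\Z}$.

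In the same way, the algebras $M_{\Z,Z_j}$ are free with respect to $E'_Z$. This expectation maps $M_{Z_1,\Z}$ onto $\mc P$, so the algebras $M_{Z_1,Z_j}$ are free copies of $\mc A$ over $\mc P$. We may therefore identify $M_{Z_1,\Z}$ with $\mc A_\infty$, and then $\mc Q_\infty=M_{Z,\Z}$. The previous paragraph identifies $\rho_i$ with $\kappa_i$, and hence $x_{ij}$ with $\kappa_i\lambda_j(x)$ for $i,j\geq1$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Theorem \ref{main} comes with a complete invariant. In Theorem \ref{perm}, by contrast, it is hard to tell when two sets of data give the same distribution, even in finite dimensions. Let $\Gamma$ be a finite simple graph with vertex set $V$. Take $\mc P=\mc Q=\C^V$ with the uniform state, and $\mc A=\mc P\otimes\mc Q$. Let $a,e\in\mc A$ be the indicator functions of adjacency and of equality, and let $X^\Gamma$ be the matrix built from $x=a+2e$.

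Two graphs are \textit{quantum isomorphic} if their adjacency matrices are intertwined by an orthogonal matrix of projections in a nonzero unital C$^*$-algebra. This relation is undecidable \cite{amr}. Man\v{c}inska and Roberson \cite{mr} proved that it holds exactly when the two graphs have the same number $\hom(H,\cdot)$ of homomorphisms from every planar graph $H$.

\begin{proposition}
For finite simple graphs $\Gamma,\Gamma'$, the matrices $X^\Gamma$ and $X^{\Gamma'}$ have the same distribution if and only if $\Gamma$ and $\Gamma'$ are quantum isomorphic. In particular, equality of these distributions is undecidable.
\end{proposition}

\begin{proof}
Both $a$ and $e$ are fixed polynomials in $x$, so we may work with words in their copies $a_{ij},e_{ij}$. These lie in the tensor product of the free powers of $\mc P$ and $\mc Q$. By the moment-cumulant formula in each factor, the distribution is determined by the words whose kernels $\pi=\ker\mathbf i$ and $\sigma=\ker\mathbf j$ are noncrossing.

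For such a word, form the planar bipartite multigraph whose vertices are the blocks of $\pi$ and of $\sigma$, and whose edges are the letters. Let $H$ be the result of contracting the edges of type $e$. Free moments with a noncrossing kernel factor over its blocks, so the moment of the word is $|V|^{-|\pi|-|\sigma|}\hom(H,\Gamma)$.

Every planar graph $H$ without isolated vertices arises in this way. Draw it so that a horizontal line avoids the vertices and crosses every edge at least once. Take the crossings as letters, with one of type $a$ on each edge and the others of type $e$. The pieces of the drawing in the two half-planes define $\pi$ and $\sigma$. Finally $|V|=1/\varphi(e_{11})$. So the distribution carries the same information as the planar homomorphism counts, and \cite{mr} applies.
\end{proof}

Independence of the tails is a real restriction in Theorem \ref{main}. Unlike in the classical case, it does not follow from $\mc R\cap\mc C=\C$. For example, let $x_{ij}=\xi_i\eta_j+\eta_j\xi_i$, where all the $\xi_i,\eta_j$ are free standard semicircular variables. This matrix is separately $O^+$-invariant by Theorem \ref{orth}. We have $\mc R\subset W^*(\eta)$ and $\mc C\subset W^*(\xi)$, so the tails intersect trivially. But \eqref{weaklimit} gives $E_{\mc R}[x_{11}x_{12}]=\eta_1\eta_2$ and $E_{\mc C}[x_{11}x_{21}]=\xi_1\xi_2$, and these do not commute. Theorem \ref{orth} reduces the general problem to pairs $(\xi,\eta)$ of sequences which are semicircular over each other. We have not parametrized these pairs.

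Traciality entered the classification through the move (R), which allowed us to rearrange the signs along a loop. It would be interesting to know what replaces the measure $\mu$ without it. We also leave open the case of arrays with three or more separately invariant indices, where the classical rotatable arrays are described by multiple Wiener--It\^o integrals \cite{kal}.

\end{document}
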